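\documentclass[a4paper,11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm i}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{\sffamily Last-Iterate Rates for the Individual Displacements\\
in Compositions of Averaged Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
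When a composition of averaged operators with a fixed point is iterated, the displacement produced by each factor approaches its limit with a square-summable error. For constant parameters and exact evaluations, we show that the worst-case decay exponent of this error in $\RR^d$ is $1/4+1/d+O(d^{-3/2})$. We also construct a single problem in $\RR^8$ for which the error is not $O(n^{-1/2})$. Both results hold for the values of the cocoercive operator in the forward-backward algorithm.
\end{abstract}

\section{Introduction}

An operator is $\alpha$-averaged, with $\alpha\in\left]0,1\right[$, if it has the form $(1-\alpha)\Id+\alpha R$ with $R$ nonexpansive. Combettes and Yamada \cite{CY} studied relaxed iterations of compositions of such operators. Their analysis controls not only the residual of the composition but also the displacement caused by each factor, and they use the latter to prove convergence of the forward-backward algorithm. We ask how far this control can be strengthened, in the following stationary case of their setting.

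\begin{definition}\label{d:1}
Fix an integer $m\geq2$, numbers $(\alpha_i)_{1\leq i\leq m}$ in $\left]0,1\right[$, and $\lambda\in\left]0,1/\alpha\right[$, where $\alpha/(1-\alpha)=\sum_{i=1}^m\alpha_i/(1-\alpha_i)$. An \emph{instance} in a real Hilbert space $\HH$ consists of $\alpha_i$-averaged operators $T_i\colon\HH\to\HH$, a fixed point $x$ of $T=T_1\cdots T_m$, and a point $x_0$ such that $\|x_0-x\|\leq1$. We set $D_i=(\Id-T_i)T_{i+1}\cdots T_m$ and
\begin{equation}\label{e:it}
(\forall n\in\NN)\quad x_{n+1}=x_n+\lambda(Tx_n-x_n),\qquad
\Delta_n=\max_{1\leq i\leq m}\|D_ix_n-D_ix\|.
\end{equation}
The supremum of $\Delta_n$ over all instances in $\RR^d$ is denoted by $E_n(d)$.
\end{definition}

By \cite[Proposition~2.5]{CY}, $T$ is $\alpha$-averaged; for $m=2$, this constant is known to be tight \cite{HRY}. By \cite[Theorem~3.5(ii)]{CY}, $\sum_n\Delta_n^2<+\infty$. The residuals $\|Tx_n-x_n\|$ are square-summable as well and, since they decrease, they are $o(n^{-1/2})$; see \cite{BL,DY}. No such monotonicity is available for $(\Delta_n)_{n\in\NN}$, and an elementary argument gives only $\Delta_n=O(n^{-1/4})$ (Remark~\ref{r:quarter}).

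We show that neither $1/2$ nor $1/4$ is the right exponent when $8\leq d<+\infty$. For some absolute constant $C$, every large $d$, and every $n$ large enough in terms of $d$ and the parameters,
\begin{equation}\label{e:main}
n^{-\frac14-\frac1d-\frac{C}{d^{3/2}}}\leq E_n(d)\leq
n^{-\frac14-\frac1d+\frac{C\ln^2d}{d^2}}.
\end{equation}
Moreover, our lower bounds are reached along a subsequence, up to a logarithm, by instances which do not depend on $n$. In $\RR^8$, such an instance satisfies $\varlimsup n^{7/16}(\ln n)\Delta_n=+\infty$. The upper bound is proved in Section~\ref{s:2}. The examples are built in continuous time in Section~\ref{s:3}, and they are transferred to \eqref{e:it} and to forward-backward splitting in Section~\ref{s:4}.

The scalar product is $\scal{\cdot}{\cdot}$, and $P_C$ and $d_C$ are the projector onto and the distance to a closed convex set $C$. We write $a\lesssim b$ or $a=O(b)$ if $|a|\leq Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Unless stated otherwise, $C$ depends only on the dimension and on the parameters of Definition~\ref{d:1}. In expansions with respect to $d$, it is absolute.

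\section{Orbits of compositions in finite dimension}\label{s:2}

We begin with a two-point form of the estimate behind \cite[Theorem~3.5(ii)]{CY}.

\begin{lemma}\label{l:basic}
Set $R=\Id+\lambda(T-\Id)$. There exists $\kappa>0$, depending only on $\lambda$ and $(\alpha_i)_{1\leq i\leq m}$, such that, for all $y$ and $z$ in $\HH$,
\[
\|Ry-Rz\|^2+\kappa\sum_{i=1}^m\|D_iy-D_iz\|^2\leq\|y-z\|^2.
\]
\end{lemma}
\begin{proof}
Set $u_i=D_iy-D_iz$ and $s=\sum_i(1/\alpha_i-1)\|u_i\|^2$. Applying \cite[Proposition~2.1(iii)]{CY} to each factor gives $\|Ty-Tz\|^2\leq\|y-z\|^2-s$. Since $\sum_iD_i=\Id-T$, we obtain $\|Ry-Rz\|^2\leq\|y-z\|^2-\lambda s+\lambda(\lambda-1)\|\sum_iu_i\|^2$. By Cauchy--Schwarz, $\|\sum_iu_i\|^2\leq\alpha s/(1-\alpha)$. Finally, $(\lambda-1)\alpha/(1-\alpha)<1$.
\end{proof}

For the rest of this section we fix an instance, translated so that $x=0$. For $t$ and $k$ in $\NN$, set $g_t=\sqrt\kappa\,(D_ix_t-D_i0)_{1\leq i\leq m}\in\HH^m$ and $\psi_t(k)=\|x_{t+k}-x_t\|^2$. Lemma~\ref{l:basic} yields
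\begin{equation}\label{e:mono}
\|x_{t+1}\|^2+\|g_t\|^2\leq\|x_t\|^2\leq1
\quad\text{and}\quad
\psi_{t+1}(k)+\|g_{t+k}-g_t\|^2\leq\psi_t(k).
\end{equation}

\begin{lemma}\label{l:agmon}
Let $n\geq1$, $w=\lceil\sqrt n\,\rceil$, and $Q_n=\sum_{t=n}^{n+w-1}\|g_t\|^2$. Then $\Delta_n^2\lesssim\sqrt{Q_n/n}$, with a constant independent of $\HH$.
\end{lemma}
\begin{proof}
The numbers $\psi_t(1)\lesssim\|g_t\|^2$ decrease and $\sum_t\|g_t\|^2\leq1$. Hence $\sum_{t\geq n}\|g_{t+1}-g_t\|^2\leq\psi_n(1)\lesssim1/n$. Take $t\in\{n,\ldots,n+w-1\}$ such that $\|g_t\|^2\leq Q_n/w$. Then
\[
\|g_n\|^2\leq\frac{Q_n}{w}+\sum_{s=n}^{t-1}\|g_{s+1}-g_s\|(\|g_s\|+\|g_{s+1}\|)
\lesssim\frac{Q_n+\sqrt{Q_n}}{\sqrt n},
\]
and $Q_n\leq1$.
\end{proof}

\begin{remark}\label{r:quarter}
In particular, $\Delta_n=O(n^{-1/4})$ in every Hilbert space. For cyclic projections onto intersecting convex sets, a bound of this order on the distances to the sets appears in \cite{Evron}. For linear subspaces, these distances are $o(n^{-1/2})$ \cite{RZ}.
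\end{remark}

From now on, $\HH=\RR^d$ and our task is to bound $Q_n$. The first step is a quantitative counterpart of the classical fact that a nonexpansive dynamical system acts isometrically on its limit sets \cite{DS}.

\begin{lemma}\label{l:rot}
Let $(y_t)_{t\in\NN}$ lie in the unit ball of a Euclidean space of dimension at most $d$, let $I\subset\NN$ be a finite interval, let $\Gamma\geq1$, and let $\eta\in\left]0,1\right]$. Set $\gamma_{s,t}=\scal{y_{s+1}}{y_{t+1}}-\scal{y_s}{y_t}$ and suppose that
\begin{equation}\label{e:gram}
(\forall k\in\NN)\quad\sum_{t\in I,\;t+k\in I}|\gamma_{t,t+k}|\leq\Gamma.
\end{equation}
Then there exist a vector subspace $V$ and an orthogonal operator $U\colon V\to V$ such that
\[
\sum_{t\in I}\|P_Vy_{t+1}-UP_Vy_t\|\lesssim\Gamma\eta^{-4}
\quad\text{and}\quad
\sum_{t\in I}d_V(y_t)\lesssim\eta|I|.
\]
Furthermore, $(y_t-P_Vy_t)_{t\in\NN}$ satisfies \eqref{e:gram} with $O(\Gamma\eta^{-4})$ in place of $\Gamma$.
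\end{lemma}
\begin{proof}
Set $\varepsilon=\Gamma/|I|$, $G=|I|^{-1}\sum_{s\in I}y_sy_s^\top$, and $M=|I|^{-1}\sum_{s\in I}y_{s+1}y_s^\top$. We have $\sum_{s,t\in I}|\gamma_{s,t}|\leq2\Gamma|I|$ and
\begin{equation}\label{e:M}
M^\top y_{t+1}-Gy_t=\frac1{|I|}\sum_{s\in I}\gamma_{s,t}y_s,\qquad
M^\top M-G^2=\frac1{|I|^2}\sum_{s,t\in I}\gamma_{s,t}y_sy_t^\top=O(\varepsilon).
\end{equation}
Shifting $I$ by $1$ changes $G$ by $O(\varepsilon)$, so the same computation gives $MM^\top-G^2=O(\varepsilon)$. Write $M=WN$, with $W$ orthogonal and $N=(M^\top M)^{1/2}$. Then $N^2-G^2=O(\varepsilon)$ and $WN^2W^\top-G^2=O(\varepsilon)$, whence
\begin{equation}\label{e:comm}
WG^2-G^2W=O(\varepsilon).
\end{equation}
If $Ga=\mu a$ and $Nb=\nu b$, with $\mu\geq0$ and $\nu\geq0$, then
\[
|\scal{a}{(GN-G^2)b}|=\mu|\nu-\mu|\,|\scal ab|\leq|\scal{a}{(N^2-G^2)b}|.
\]
Using orthonormal eigenbases, we get $GN-G^2=O(\varepsilon)$, hence $WGM^\top=WGNW^\top=G^2+O(\varepsilon)$. We now apply $WG$ to the first identity in \eqref{e:M} and use \eqref{e:comm} to obtain
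\begin{equation}\label{e:G2}
\sum_{t\in I}\|G^2(y_{t+1}-Wy_t)\|\lesssim\Gamma.
\end{equation}

Choose $j\in\{1,\ldots,d+1\}$ such that $G$ has no eigenvalue in $\left]j\eta^2,(j+1)\eta^2\right]$, and let $V$ be spanned by the eigenvectors whose eigenvalues lie above this interval. The mean of $d_V^2(y_t)$ over $I$ is the sum of the other eigenvalues, which gives the second estimate. By \eqref{e:comm} and the spectral gap, the two off-diagonal blocks of $W$ relative to $V\oplus V^\perp$ are $O(\varepsilon\eta^{-4})$. The singular values of $P_VW|_V$ are therefore $1+O(\varepsilon\eta^{-4})$, and an orthogonal polar factor $U$ of this operator satisfies $P_VW-UP_V=O(\varepsilon\eta^{-4})$. Since $\|P_Vz\|\leq\eta^{-4}\|G^2z\|$ for every $z$, the first estimate follows from \eqref{e:G2}.

Finally, set $e_t=\|P_Vy_{t+1}-UP_Vy_t\|$. Replacing $y_t$ by $y_t-P_Vy_t$ changes $\gamma_{s,t}$ by at most $e_s+e_t$, which proves the last claim.
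\end{proof}

Fix $n$. For an integer $L\in[1,n]$, set $I_L=\{n-L,\ldots,n+L\}$ and
\[
\Theta(L)=\max\big\{\|x_s-x_t\|^2-\|x_{s+h}-x_{t+h}\|^2\;\big|\;h\in\NN,\ \{s,t,s+h,t+h\}\subset I_L\big\}.
\]
Lemma~\ref{l:rot} describes the orbit at most times, but not necessarily near the time $n$. The next result reaches $n$ by enclosing it between two good times and invoking \eqref{e:mono}. The constants in its conclusions depend on those in its hypotheses.

\begin{proposition}\label{p:stage}
Let $\rho\in\left]0,1/4\right]$, $\delta\in[\rho^2,1]$, and $\Gamma\geq1$, and let $U$ be an orthogonal operator on a subspace $V$ of $\RR^d$. Suppose that
\begin{equation}\label{e:hyp}
\Theta(L)\lesssim\delta,\qquad
\sum_{t\in I_L}\|P_Vx_{t+1}-UP_Vx_t\|\lesssim\Gamma,\qquad
\sum_{t\in I_L}d_V(x_t)\lesssim\rho^5L.
\end{equation}
Let $k$ be an integer such that $1\leq k\leq\rho^5L/\Gamma$ and $\|U^k-\Id\|\leq\rho$. Then:
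\begin{enumerate}
\item $\sum_{n\leq t\leq n+L/4}\|g_{t+k}-g_t\|^2\lesssim\rho^2\delta$.
\item $\Theta(k)\lesssim\rho^{1/2}\delta^{3/4}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Set $J=\lfloor\rho^{-2}\rfloor$, and note that $Jk\leq L/64$ and $L\geq4^5$. If $t$ and $t+Jk$ lie in $I_L$, then
\[
\max_{0\leq j\leq J}\|x_{t+jk}-U^{jk}P_Vx_t\|\leq
\sum_{s=t}^{t+Jk-1}\|P_Vx_{s+1}-UP_Vx_s\|+\sum_{j=0}^Jd_V(x_{t+jk}).
\]
The sum of the right-hand side over all such $t$ is $O(Jk\Gamma+J\rho^5L)=O(\rho^3L)$. Hence there exist integers $t_1\in[n-L,n-3L/4]$ and $t_2\in[n+L/2,n+3L/4]$ such that the vectors $\xi_i=P_Vx_{t_i}$ satisfy
\begin{equation}\label{e:good}
(\forall i\in\{1,2\})(\forall j\in\{0,\ldots,J\})\quad
\|x_{t_i+jk}-U^{jk}\xi_i\|\lesssim\rho^3.
\end{equation}
For $j\in\mathbb Z$, set $p(j)=\|U^{jk}\xi_1-\xi_1\|^2-\|U^{jk}\xi_2-\xi_2\|^2$. Then $p$ is even and bounded by $4$ and, by \eqref{e:hyp} and \eqref{e:good}, $|p(j)|\lesssim\delta$ for $|j|\leq J$. Moreover, $p(j)=\sum_ra_r(1-\cos j\theta_r)$ for some real numbers $a_r$, where the $e^{\ii\theta_r}$ are the eigenvalues of $U^k$ and $|\theta_r|\leq2\rho$.

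We now use a localized Bernstein inequality. Fix a smooth even function $\chi$ which equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$, and let $l\in\{1,2\}$. On $[-\pi,\pi]$, the function $\theta\mapsto(1-\cos l\theta)\chi(\theta/\rho)$ is $O(\rho^2)$, its third derivative is $O(1/\rho)$, and its support has length at most $6\rho$. Its Fourier coefficients thus satisfy $|c_j|\lesssim\min\{\rho^3,|j|^{-3}\}$. As it is even and vanishes at $0$, it equals $-\sum_{j\in\mathbb Z}c_j(1-\cos j\theta)$. Therefore
\[
|p(l)|=\Big|\sum_{j\in\mathbb Z}c_jp(j)\Big|\lesssim\rho^2\delta+J^{-2}\lesssim\rho^2\delta.
\]
Since $\|U^{lk}\xi_i-\xi_i\|\leq2\rho$, \eqref{e:good} gives $\psi_{t_i}(lk)=\|U^{lk}\xi_i-\xi_i\|^2+O(\rho^4)$. Consequently,
\begin{equation}\label{e:drop}
(\forall l\in\{1,2\})\quad\psi_{t_1}(lk)-\psi_{t_2}(lk)\lesssim\rho^2\delta.
\end{equation}

(i): Sum the second inequality in \eqref{e:mono} from $t_1$ to $t_2-1$ and use \eqref{e:drop}.

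(ii): Set $\sigma=\rho\sqrt\delta\in[\rho^2,\delta]$. The parallelogram identity reads
\[
\|x_{t+2k}-2x_{t+k}+x_t\|^2=2\psi_t(k)+2\psi_{t+k}(k)-\psi_t(2k).
\]
For $t=t_1$, this quantity is $O(\rho^4)$ by \eqref{e:good}. As $t$ runs from $t_1$ to $t_2$, the first two terms on the right decrease, while the third varies by $O(\sigma^2)$ by \eqref{e:drop}. Hence, for $t_1\leq t\leq t_2$,
\begin{equation}\label{e:second}
\|x_{t+2k}-2x_{t+k}+x_t\|\lesssim\sigma\quad\text{and}\quad\psi_t(k)\lesssim\rho^2\leq\sigma.
\end{equation}
Let $s$ and $t$ be in $I_k$, and set $z_j=x_{s+jk}-x_{t+jk}$ and $b_j=\|z_j\|^2-\|z_{j+1}\|^2\geq0$. For $0\leq j\leq J$, \eqref{e:second} yields
\[
b_j-b_{j+1}=2\scal{z_{j+1}}{z_{j+2}-2z_{j+1}+z_j}+\|z_{j+2}-z_{j+1}\|^2+\|z_{j+1}-z_j\|^2=O(\sigma).
\]
Set $q=\lceil\sqrt{\delta/\sigma}\,\rceil\leq J$. Since $\sum_{j<q}b_j\leq\Theta(L)$, one of these $q$ terms is $O(\delta/q)$. Thus $b_0+b_1\lesssim\delta/q+q\sigma\lesssim\sqrt{\delta\sigma}$. The claim follows, because $h\leq2k$ in the definition of $\Theta(k)$.
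\end{proof}

The map $\delta\mapsto\rho^{1/2}\delta^{3/4}$ has $\rho^2$ as an attracting fixed point. Iterating it on nested intervals gives the upper bound.

\begin{theorem}\label{t:upper}
Let $d\geq1$ and $K\in\NN$. Then, with a constant which also depends on $K$,
\[
(\forall n\geq1)\quad E_n(d)\lesssim n^{-\theta},\quad\text{where}\quad
\theta=\frac14+\frac{1-\frac12(3/4)^K}{d+20K^2+70K+58}.
\]
\end{theorem}
\begin{proof}
Since $\|g_n\|\leq1$, we may assume that $n$ is large. Set
\[
\rho=n^{-1/(d+20K^2+70K+58)},\qquad\Gamma_i=\rho^{-20(i+1)},\qquad\delta_i=\rho^{2-2(3/4)^i}.
\]
Start from $A_{-1}=\{0,\ldots,n\}$. For $i=0,\ldots,K$, let $L_i$ be the diameter of $A_{i-1}$ and define $V_i$, $U_i$, and $A_i\subset A_{i-1}$ as follows.

Apply Lemma~\ref{l:rot}, with $I=I_{L_i}$ and $\eta=\rho^5$, to the projection of $(x_t)_{t\in\NN}$ onto $(V_0\oplus\cdots\oplus V_{i-1})^\perp$, and call the result $(V_i,U_i)$. Condition \eqref{e:gram} holds with the constant $O(\Gamma_{i-1})$. Indeed, for $i=0$ it holds with the constant $3$, by \eqref{e:mono} and the identity $2\scal{x_t}{x_{t+k}}=\|x_t\|^2+\|x_{t+k}\|^2-\psi_t(k)$. For $i\geq1$, it follows from the last claim of Lemma~\ref{l:rot}. Thus $V=V_0\oplus\cdots\oplus V_i$ and $U=U_0\oplus\cdots\oplus U_i$ satisfy the last two conditions in \eqref{e:hyp}, with $L=L_i$ and $\Gamma=\Gamma_i$.

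Next, we use Dirichlet's box principle. Split the convex hull of $A_{i-1}$ into $\lceil\Gamma_i\rho^{-5}\rceil$ equal intervals, and the unit circle into $\lceil2\pi/\rho\rceil$ equal arcs. Classify each $a\in A_{i-1}$ by its interval, its parity, and the arc containing $\mu^a$ for each eigenvalue $\mu$ of $U_i$ with positive imaginary part. Let $A_i$ be a largest class. Then $|A_i|\gtrsim\rho^{20i+25+(\dim V_i)/2}|A_{i-1}|$ and, since $\sum_i\dim V_i\leq d$,
\begin{equation}\label{e:card}
|A_i|\gtrsim n\rho^{d/2+10K^2+35K+25}=\rho^{-4}\sqrt n.
\end{equation}
In particular, $L_{i+1}\geq1$. Since the sets $A_i$ are nested, every positive $k\in A_i-A_i$ satisfies $k\leq\rho^5L_i/\Gamma_i$ and $\|U^k-\Id\|\leq\rho$.

We have $\Theta(L_0)\leq4\delta_0$ and $\delta_{i+1}=\rho^{1/2}\delta_i^{3/4}$. Proposition~\ref{p:stage}(ii) with $k=L_{i+1}$ therefore gives $\Theta(L_K)\lesssim\delta_K$ by induction. Set $w=\lceil\sqrt n\,\rceil$. By \eqref{e:card}, $w\leq L_K/4$, and Proposition~\ref{p:stage}(i) yields
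\[
(\forall k\in A_K-\min A_K)\quad Q_n\lesssim\rho^2\delta_K+\sum_{t=n}^{n+w-1}\|g_{t+k}\|^2.
\]
Averaging over $k$, we get $Q_n\lesssim\rho^2\delta_K+w/|A_K|\lesssim\rho^2\delta_K$. By Lemma~\ref{l:agmon}, $\Delta_n\lesssim(\rho^2\delta_K/n)^{1/4}=n^{-\theta}$.
\end{proof}

\section{Monotone flows with late dissipation}\label{s:3}

\begin{definition}
Let $F\colon\RR^d\to\RR^d$ and $f\colon\RR^d\to\RR$ vanish at $0$. The pair $(F,f)$ is \emph{admissible} if, for all $y$ and $z$ in $\RR^d$,
\begin{equation}\label{e:adm}
\scal{Fy-Fz}{y-z}\geq\|Fy-Fz\|^2+|f(y)-f(z)|^2.
\end{equation}
A \emph{trajectory} of $F$ is a solution to $\dot x=-Fx$.
\end{definition}

Admissible pairs are $1$-Lipschitz and they form a convex set. If $F$ is any monotone Lipschitz operator with $F0=0$, $x$ is a trajectory, and $y$ is a $C^1$ curve, then
\begin{equation}\label{e:pert}
\|x(t)-y(t)\|\leq\|x(0)-y(0)\|+\int_0^t\|\dot y+Fy\|.
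\end{equation}
In particular, $\|x\|$ and $\|\dot x\|$ decrease. In the admissible case, this gives
\begin{equation}\label{e:speed}
t\|\dot x(t)\|^2\leq\int_0^t\scal{Fx}{x}\leq\|x(0)\|^2/2.
\end{equation}

As in \cite{GL}, we first construct an orbit and then obtain the operator by extension. A \emph{path} is a pair $(x,\varphi)$, where $x\colon[0,t_*]\to\RR^d$ is $C^1$ and $\varphi\colon[0,t_*]\to\RR$ is continuous. To account for the origin, we adjoin a time $\infty$ at which $x$, $\dot x$, and $\varphi$ vanish. Given $s$ and $t$ in $[0,t_*]\cup\{\infty\}$, we write
\[
[u]=u(s)-u(t)\quad\text{and}\quad\sigma_x=-\scal{[\dot x]}{[x]}.
\]
The path is \emph{dissipative} if $\sigma_x\geq c(\|[\dot x]\|^2+[\varphi]^2)$ for all such $s$ and $t$. Our paths come in families, and it is understood that $c>0$ depends only on the dimension.

\begin{lemma}\label{l:ext}
Let $(x,\varphi)$ be dissipative with constant $c$. Then there exists $(F,f)$ such that $(cF,cf)$ is admissible, $\dot x=-Fx$, $\varphi=f\circ x$, and $\sup\|F\|\leq\sup\|\dot x\|$.
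\end{lemma}
\begin{proof}
The map $(x(t),0)\mapsto c(-\dot x(t),\varphi(t))$ is well defined and firmly nonexpansive on a subset of $\RR^{d+1}$. By \cite{Baus}, a firmly nonexpansive map on a subset of a Hilbert space has a firmly nonexpansive extension to the whole space with values in the closed convex hull of its range. Restrict this extension to $\RR^d\times\{0\}$ and divide it by $c$.
\end{proof}

The next lemma produces a large value of $\varphi$ whenever a linear functional quickly exceeds its previous maximum along a curve.

\begin{lemma}\label{l:wall}
Let $(x,0)$ be dissipative on $[0,t_*]$, let $w\in[1,t_*]$, let $\delta>0$, and suppose that some vector $\nu$ with $\|\nu\|\lesssim1$ satisfies
\[
(\forall t\in[0,t_*-w]\cup\{\infty\})\quad\scal{\nu}{x(t_*)-x(t)}\geq\delta.
\]
Then there exist $t'\in[t_*-w,t_*]$ and a dissipative path $(y,\varphi)$ on $[0,t']$ such that $y(0)=x(0)$, $\|\dot y\|\leq\|\dot x(0)\|$, $\varphi(t')\gtrsim\delta/\sqrt w$, and $\varphi$ is Lipschitz with constant $\|\dot x(0)\|/\sqrt w$.
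\end{lemma}
\begin{proof}
We may assume that $\|\nu\|=1$. Take $F$ from Lemma~\ref{l:ext} and set
\[
h\colon z\mapsto\max\{\scal{\nu}{z-x(t_*)}+\delta,0\}\quad\text{and}\quad
G\colon z\mapsto Fz+\frac{h(z)}{2w}\nu.
\]
Then $h(0)=0$ and, since $w\geq1$,
\[
\scal{Gz-Gz'}{z-z'}\gtrsim\|Fz-Fz'\|^2+\frac{|h(z)-h(z')|^2}{w}
\gtrsim\|Gz-Gz'\|^2+\frac{|h(z)-h(z')|^2}{w}.
\]
Let $y$ be the trajectory of $G$ issued from $x(0)$ and set $\varphi=(h\circ y)/\sqrt w$. This path is dissipative and $\|\dot y\|\leq\|\dot y(0)\|=\|\dot x(0)\|$. Let $t'$ be the first time at which $h(x(t'))=\delta$. Since $h\circ x$ vanishes on $[0,t_*-w]$, \eqref{e:pert} gives $\|y(t')-x(t')\|\leq\delta/2$. Hence $h(y(t'))\geq\delta/2$.
\end{proof}

For an integer $p\geq2$, $b\geq2$, and $\omega>0$, set $\zeta_{p,b,\omega}(t)=(\exp(\ii\omega b^{1-j}t))_{1\leq j\leq p}\in\mathbb C^p=\RR^{2p}$. Then
\begin{equation}\label{e:nonrec}
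(\forall k\in[0,b^{p-1}/\omega])\quad
\|\zeta_{p,b,\omega}(t+k)-\zeta_{p,b,\omega}(t)\|\gtrsim\min\{\omega k,1/b\},
\end{equation}
as is seen from the first coordinate $j$ such that $\omega b^{1-j}k\leq1$.

\begin{lemma}\label{l:spiral}
Let $\zeta=\zeta_{p,b,\omega}$, let $a\colon[0,t_*]\to\left[0,+\infty\right[$ be continuous, set $\tau(t)=\int_0^ta$, and suppose that $\tau(t_*)\leq1$. Define
\[
y(t)=\big(e^{-\tau(t)/(6p)}\zeta(t-t_*),e^{-\tau(t)}\big)\in\mathbb C^p\times\RR
\quad\text{and}\quad\nu=(1,\ldots,1,-1).
\]
Then $\|y\|\asymp1$ on $[0,t_*]$ and:
\begin{enumerate}
\item $\|y(s)-y(t)\|\gtrsim\|\zeta(s)-\zeta(t)\|$ for all $s$ and $t$ in $[0,t_*]$.
\item $\scal{\nu}{y(t_*)}\geq1$ and $\scal{\nu}{y(t_*)-y(t)}\gtrsim\tau(t_*)-\tau(t)+\|\zeta(t_*)-\zeta(t)\|^2$ on $[0,t_*]$.
\item $\dot y=\Omega y-a\Lambda y$, where $\Omega$ is skew, $\|\Omega\|=\omega$, and $\Lambda$ is diagonal with entries in $\{1/(6p),1\}$. Whatever the value of $a(\infty)\geq0$,
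\[
\sigma_y=\big\|\Lambda^{1/2}[\sqrt a\,y]\big\|^2-[\sqrt a]^2\scal{\Lambda y(s)}{y(t)}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i): Use $|re^{\ii\theta}-r'e^{\ii\theta'}|^2\geq rr'|e^{\ii\theta}-e^{\ii\theta'}|^2$.

(ii): The function $G\colon u\mapsto pe^{-u/(6p)}-e^{-u}$ satisfies $G(0)\geq1$ and $G'\geq1/6$ on $[0,1]$, and $\scal{\nu}{y(t)}=G(\tau(t))-e^{-\tau(t)/(6p)}\|\zeta(t_*)-\zeta(t)\|^2/2$.

(iii): Differentiate, and expand $\sigma_y=\scal{\Lambda[ay]}{[y]}$.
\end{proof}

\begin{proposition}\label{p:first}
Let $p\geq2$ be an integer, let $b\geq2$, and let $N\geq b^{2p+2}$. Then there exist $t_*\in[N/2,N]$, a dissipative path $(x,\varphi)$ in $\RR^{2p+1}$ on $[0,t_*]$, and $L\asymp Nb^{-p-3}$ such that
\[
\|x(0)\|\asymp1,\qquad\|\dot x\|\lesssim N^{-1/2},\qquad
\varphi\gtrsim\sqrt{b^{p-2}/N}\ \text{ on }[t_*-L,t_*].
\]
\end{proposition}
\begin{proof}
Let $y$ be given by Lemma~\ref{l:spiral} on $[0,N]$, with $a\equiv1/N$ and $\omega=b^{p+1}/N\leq N^{-1/2}$. Then $\|\dot y\|\lesssim\omega$ and $\sigma_y\gtrsim\|[y]\|^2/N\gtrsim\|[\dot y]\|^2$. Set $w=1/(b\omega)=Nb^{-p-2}\in[1,N/2]$ and let $k\in[w,N]$. We claim that $\scal{\nu}{y(N)-y(N-k)}\gtrsim b^{-2}$. This follows from Lemma~\ref{l:spiral}(ii), together with \eqref{e:nonrec} if $k\leq b^{p-1}/\omega=Nb^{-2}$, and with $\tau(N)-\tau(N-k)=k/N$ otherwise.

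Lemma~\ref{l:wall} with $\delta\asymp b^{-2}$ now provides a path for which the final value of $\varphi$ is $\gtrsim b^{-2}/\sqrt w=\sqrt{b^{p-2}/N}$. As $\varphi$ is Lipschitz with constant $O(\omega/\sqrt w)$, it retains half of this value over a final interval of length $L\asymp b^{-2}/\omega$.
\end{proof}

On its own, Proposition~\ref{p:first} would give $3/(2d)$ in place of $1/d$ in the lower bound of \eqref{e:main}. To close the gap, we use it as a timer. When $\varphi$ becomes large, it contracts a second curve $y$. This contraction compensates for the growth of a third curve $z$, which is small and rotates quickly, and which allows us to apply Lemma~\ref{l:wall} with a smaller $w$.

\begin{proposition}\label{p: second}
Let $q\geq3$ and $\ell\geq5$ be integers, and set
\[
\theta=\frac14+\frac{4q+11}{8q(\ell-1)}.
\]
For every large $N$, there exist $t'\in[N/4,N]$ and a dissipative path $(v,\phi)$ in $\RR^{2\ell+10q-12}$ on $[0,t']$ such that $\|v(0)\|\asymp1$, $\|\dot v\|\lesssim N^{-1/2}$, and $\phi(t')\gtrsim N^{-\theta}$.
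\end{proposition}
\begin{proof}
Define $b$ by $b^{q(\ell-1)}=\sqrt N$. Since $4q-7\leq q(\ell-1)$, Proposition~\ref{p:first} applies with $p=4q-8$. It provides $(x,\varphi)$, $t_*$, and $L$ such that
\begin{equation}\label{e:L}
L\asymp Nb^{5-4q}\quad\text{and}\quad\varphi^2\gtrsim a_0\text{ on }[t_*-L,t_*],\quad\text{where}\quad a_0=b^{4q-10}/N.
\end{equation}
Dissipativity with one time equal to $\infty$ gives $\varphi^2\lesssim-\scal{\dot x}{x}$. Hence $\varphi^2\lesssim N^{-1/2}$ and $\int_0^{t_*}\varphi^2\lesssim1$. Below, $k=|s-t|$, with $k=+\infty$ if exactly one of the two times is $\infty$.

\emph{Step 1: the second curve.} Set $a=c_1(\varphi^2+1/N)$, where the constant $c_1>0$ is so small that $\int_0^{t_*}a\leq1$. Let $y$ and $\nu$ be given by Lemma~\ref{l:spiral} for this function $a$ and $\zeta=\zeta_{\ell,b^q,N^{-1/2}}$. Set $\bar a=\max\{a(s),a(t)\}$. We have $[\sqrt a]^2\leq c_1[\varphi]^2$ and $|[a]|\lesssim|[\varphi]|$. Thus, for $c_1$ small enough, $\sigma_x/2$ absorbs the last term in Lemma~\ref{l:spiral}(iii). Once $c_1$ is fixed, we also have
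\[
\bar a\|[y]\|^2\lesssim\|[\sqrt a\,y]\|^2+[\varphi]^2,\qquad
\|[\dot y]\|^2\lesssim(1/N+\bar a^2)\|[y]\|^2+[a]^2\lesssim\bar a\|[y]\|^2+[\varphi]^2.
\]
By the choice of $b$, \eqref{e:nonrec} applies to $\zeta$ for every $k\in[0,N]$. Using Lemma~\ref{l:spiral}(i), or $\|y\|\asymp1$ if $k=+\infty$, we conclude that
\begin{equation}\label{e:slack}
\sigma_x+\sigma_y\gtrsim\|[\dot x]\|^2+\|[\dot y]\|^2+\bar a\min\{k^2/N,b^{-2q}\}.
\end{equation}

\emph{Step 2: the third curve.} Fix a smooth function $\chi\colon\RR\to[0,1]$ which equals $0$ on $\left]-\infty,-1\right]$ and $1$ on $\left[0,+\infty\right[$. For a constant $c_2>0$, set
\[
r=c_2b^{-2q},\qquad\zeta'=\zeta_{q+1,b,L^{-1/2}},\qquad
z(t)=r\chi\Big(\frac{t-t_*}{L}\Big)\zeta'(t-t_*).
\]
Then $\dot z=\Omega'z+\widetilde z$, where $\Omega'$ is skew with norm $L^{-1/2}$ and $\widetilde z(t)=(r/L)\dot\chi((t-t_*)/L)\zeta'(t-t_*)$. With $\mu=\min\{1,k/\sqrt L\}$, we have $\|[z]\|\lesssim r\mu$ and $\|[\widetilde z]\|\lesssim r\mu/L$. Since $\sigma_z=-\scal{[\widetilde z]}{[z]}$, it follows from \eqref{e:L} that
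\[
|\sigma_z|+\|[\dot z]\|^2\lesssim\frac{r^2\mu^2}{L}
\asymp c_2^2a_0\min\{k^2/N,b^{5-4q}\}\leq c_2^2a_0\min\{k^2/N,b^{-2q}\},
\]
with constants independent of $c_2$. The left-hand side vanishes unless $s$ or $t$ lies in $[t_*-L,t_*]$, in which case $\bar a\gtrsim a_0$. Therefore, if $c_2$ is small enough, \eqref{e:slack} shows that $(u,0)$ is dissipative, where $u=(x,y,z)$. This curve lies in a space of dimension $(8q-15)+(2\ell+1)+(2q+2)$, and it satisfies $\|u(0)\|\asymp1$ and $\|\dot u(0)\|\lesssim N^{-1/2}$.

\emph{Step 3: the linear functional.} Let $\nu'=(1,\ldots,1)\in\mathbb C^{q+1}$ and $\bar\nu=(0,\nu,\nu')$. Then $\scal{\bar\nu}{u(t_*)}\geq1$. Since $1-\chi\cos\beta\geq(1-\cos\beta)/2$ for every $\beta\in\RR$, Lemma~\ref{l:spiral}(ii) yields
\[
(\forall k\in[0,t_*])\quad\scal{\bar\nu}{u(t_*)-u(t_*-k)}\gtrsim\|\zeta(k)-\zeta(0)\|^2+r\|\zeta'(k)-\zeta'(0)\|^2.
\]
Set $w=\sqrt L/b\asymp\sqrt Nb^{3/2-2q}$, so that $1\leq w\leq N/4$ for $N$ large. If $k\geq\sqrt Nb^{-q}$, the first term on the right is $\gtrsim b^{-2q}$ by \eqref{e:nonrec}. If $w\leq k\leq\sqrt Nb^{-q}$, then $k\leq b^q\sqrt L$ for $N$ large, and the second term is $\gtrsim rb^{-2}$. Lemma~\ref{l:wall} thus applies to $u$ with $\delta\asymp b^{-2q-2}$. It gives a path $(v,\phi)$ such that $\phi(t')\gtrsim\delta/\sqrt w\asymp N^{-1/4}b^{-q-11/4}=N^{-\theta}$.
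\end{proof}

These examples depend on $N$. We now remove this dependence by a category argument, without increasing the dimension.

\begin{proposition}\label{p:single}
Let $\theta\in\left]0,1/2\right[$. Suppose that, for every large $N$, there exist $t'\in[N/4,N]$ and a dissipative path $(v,\phi)$ in $\RR^d$ on $[0,t']$ such that $\|v(0)\|\asymp1$, $\|\dot v\|\lesssim N^{-1/2}$, and $\phi(t')\gtrsim N^{-\theta}$. Then:
\begin{enumerate}
\item For every large $N$, there exist an admissible pair $(F,f)$ on $\RR^d$ with $\sup\|F\|\lesssim N^{-1/2}$, a trajectory $x$ with $\|x(0)\|=1$, and $t\asymp N$ such that $f(x(t))\gtrsim N^{-\theta}$.
\item There exist an admissible pair $(F,f)$ on $\RR^d$ and a trajectory $x$ such that $\|x(0)\|=1$ and $\varlimsup_{t\to+\infty}t^\theta(\ln t)f(x(t))=+\infty$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i): Divide $(v,\phi)$ by $\|v(0)\|$ and take the pair $(cF,cf)$ of Lemma~\ref{l:ext}.

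(ii): By the Arzel\`a--Ascoli theorem, the admissible pairs form a compact metrizable space for uniform convergence on bounded sets. Fix a unit vector $u$. For every integer $j\geq1$, let $O_j$ be the set of pairs whose trajectory issued from $u$ satisfies $t^\theta(\ln t)f(x(t))>j$ for some $t>j$. This set is open by \eqref{e:pert}. In view of Baire's theorem, it suffices to show that it is dense. Let $(F,f)$ be admissible, let $\varepsilon\in\left]0,1/2\right[$, and let $C$ be the closed ball with center $0$ and radius $\varepsilon^2/2$. In the rest of the proof, constants may depend on $\varepsilon$.

Inequality \eqref{e:adm} states that $\Phi=(\Id-2F,2f)$ is nonexpansive. The map equal to $(1-\varepsilon)\Phi z$ if $\|z\|\geq\varepsilon$ and to $(z,0)$ if $z\in C$ is also nonexpansive, because $(1-\varepsilon)\|z\|+\varepsilon^2/2\leq\|z\|-\varepsilon^2/2$ when $\|z\|\geq\varepsilon$. Kirszbraun's theorem extends it to a nonexpansive map $(\Id-2F_1,2f_1)$ on $\RR^d$. The pair $(F_1,f_1)$ is admissible, vanishes on $C$, and lies within $\varepsilon\max\{1,\|z\|\}$ of $(F,f)$ at each point $z$.

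Let $y$ be the trajectory of $F_0=(1-2\varepsilon)F_1+\varepsilon(\Id-P_C)$ issued from $u$. Since $F_0$ is nonexpansive and vanishes on $C$, and $\scal{F_0z}{z-P_Cz}\geq\varepsilon d_C^2(z)$ for every $z$, we have $\|\dot y(t)\|\leq d_C(y(t))\leq e^{-\varepsilon t}$. Hence $\|y(t)-\bar y\|\leq e^{-\varepsilon t}/\varepsilon$ for some $\bar y\in C$. By uniqueness of trajectories, $y$ never reaches $C$, so $\|\bar y\|=\varepsilon^2/2$.

Rotating and scaling the example of (i), we find an admissible pair $(F_2,f_2)$ with $\sup\|F_2\|\lesssim N^{-1/2}$, a trajectory $x_2$ issued from $\bar y$, and $t_2\asymp N$ such that $f_2(x_2(t_2))\gtrsim N^{-\theta}$. The pair
\[
(F_3,f_3)=(1-2\varepsilon)(F_1,f_1)+\varepsilon(\Id-P_C,0)+\varepsilon(F_2,f_2)
\]
is admissible, and it tends to $(F,f)$ as $\varepsilon\downarrow0$, uniformly in $N$. Let $x$ be its trajectory issued from $u$ and set $t_1=(\ln N)/\varepsilon$. By \eqref{e:pert}, $\|x(t_1)-\bar y\|\lesssim N^{-1/2}\ln N$. On the other hand, $t\mapsto x_2(\varepsilon t)$ stays in $C$ and is therefore a trajectory of $F_3$. Using \eqref{e:pert} again, we obtain, for $N$ large,
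\[
f_3(x(t_1+t_2/\varepsilon))\geq\varepsilon f_2(x_2(t_2))-\|x(t_1)-\bar y\|\gtrsim N^{-\theta}.
\]
Since $t_1+t_2/\varepsilon\asymp N$, we conclude that $(F_3,f_3)\in O_j$ for $N$ large.
\end{proof}

\section{Application to compositions and forward-backward splitting}\label{s:4}

We can now establish the lower bounds, for every choice of the parameters in Definition~\ref{d:1}.

\begin{theorem}\label{t:lower}
Suppose that one of the following holds:
\begin{enumerate}
\item[\rm(a)] $d\geq2p+2$ and $\theta=\dfrac14+\dfrac{3}{4p+4}$, for some integer $p\geq3$.
\item[\rm(b)] $d\geq2\ell+10q-11$ and $\theta=\dfrac14+\dfrac{4q+11}{8q(\ell-1)}$, for some integers $q\geq3$ and $\ell\geq5$.
\end{enumerate}
Then $E_n(d)\gtrsim n^{-\theta}$ for all large $n$, and there exists an instance in $\RR^d$ for which $\varlimsup n^\theta(\ln n)\Delta_n=+\infty$.
\end{theorem}
\begin{proof}
In both cases $\theta<1/2$ and, after adding zero coordinates, the hypothesis of Proposition~\ref{p:single} holds in $\RR^{d-1}$. This follows from Proposition~\ref{p:first} with $b=N^{1/(2p+2)}$ in case (a), and from Proposition~\ref{p: second} in case (b).

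Let $(F,f)$ be admissible on $\RR^{d-1}$, let $(S_t)_{t\geq0}$ be its flow, and set
\[
h=\lambda\alpha_2,\qquad\bar F=\frac{\Id-S_h}{h},\qquad\bar f=\frac1h\int_0^hf\circ S_t\,dt.
\]
By \eqref{e:adm} and Jensen's inequality,
\[
\|y-z\|^2-\|S_hy-S_hz\|^2\geq2h\big(\|\bar Fy-\bar Fz\|^2+|\bar f(y)-\bar f(z)|^2\big).
\]
The left-hand side is at most $2h\scal{\bar Fy-\bar Fz}{y-z}$, so $(\bar F,\bar f)$ is admissible. On $\RR^{d-1}\times\RR$, define
\begin{equation}\label{e:ops}
B_0(z,\xi)=(\bar Fz,\bar f(z)+\xi),\qquad
T_1(z,\xi)=(z,(1-2\alpha_1)\xi),\qquad T_2=\Id-\alpha_2B_0,
\end{equation}
and let $T_i=\Id$ for $i\geq3$. The inequality $s^2+st+t^2\geq(s+t)^2/2$ shows that $B_0$ is $1/2$-cocoercive, i.e., that $\Id-B_0$ is nonexpansive. Thus each $T_i$ is $\alpha_i$-averaged, and $x=0$ is a fixed point of $T$.

Start from $x_0=(z_0,0)$ with $\|z_0\|\leq1$. Then $x_n=(z_n,\xi_n)$, where $z_n=S_{nh}z_0$. The last coordinates of $D_2x_n$ and $D_1x_n$ are $\eta_2=\alpha_2(\bar f(z_n)+\xi_n)$ and $\eta_1=2\alpha_1(\xi_n-\eta_2)$. Hence $\bar f(z_n)=\eta_2/\alpha_2-\eta_2-\eta_1/(2\alpha_1)$, and $|\bar f(z_n)|\lesssim\Delta_n$. Furthermore, \eqref{e:speed} gives
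\begin{equation}\label{e:sample}
(\forall n\geq1)(\forall t\in[nh,(n+1)h])\quad|f(S_tz_0)-\bar f(z_n)|\lesssim n^{-1/2}.
\end{equation}
The second assertion now follows from Proposition~\ref{p:single}(ii). For the first, apply Proposition~\ref{p:single}(i) with $N\asymp n$ so large that $t\geq nh$, and let $z_0$ be the position of the trajectory at time $t-nh$.
\end{proof}

\begin{corollary}\label{c:main}
The following hold:
\begin{enumerate}
\item There exists an absolute constant $C$ such that \eqref{e:main} holds for every large $d$ and every $n$ large enough in terms of $d$ and the parameters.
\item There exists an instance in $\RR^8$ for which $\varlimsup n^{7/16}(\ln n)\Delta_n=+\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i): Use Theorem~\ref{t:upper} with $K=\lceil\ln d/\ln(4/3)\rceil$, and Theorem~\ref{t:lower}(b) with $q=\lfloor\sqrt d\rfloor$ and $\ell=\lfloor(d-10q+11)/2\rfloor$. Enlarging $C$ absorbs the multiplicative constants.

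(ii): Use Theorem~\ref{t:lower}(a) with $p=3$.
\end{proof}

Our last result concerns the conclusion $\sum_n\|Bx_n-Bx\|^2<+\infty$ of \cite[Proposition~4.4(ii)]{CY}.

\begin{corollary}\label{c:fb}
Let $\beta>0$, $\gamma\in\left]0,2\beta\right[$, and $\lambda\in\left]0,2-\gamma/(2\beta)\right[$. Call an instance a maximally monotone operator $A$ on $\RR^d$, a $\beta$-cocoercive operator $B\colon\RR^d\to\RR^d$, a zero $x$ of $A+B$, and a point $x_0$ such that $\|x_0-x\|\leq1$. Set
\[
(\forall n\in\NN)\quad x_{n+1}=x_n+\lambda\big((\Id+\gamma A)^{-1}(x_n-\gamma Bx_n)-x_n\big).
\]
Then Theorem~\ref{t:upper}, Theorem~\ref{t:lower}, and Corollary~\ref{c:main} hold with $\Delta_n$ replaced by $\|Bx_n-Bx\|$, and with constants which also depend on $\beta$. In the lower bounds, $A$ can be taken to be the normal cone operator of a hyperplane.
\end{corollary}
\begin{proof}
This is \eqref{e:it} with $m=2$, $T_1=(\Id+\gamma A)^{-1}$, $T_2=\Id-\gamma B$, $\alpha_1=1/2$, and $\alpha_2=\gamma/(2\beta)$, in which case $1/\alpha=2-\gamma/(2\beta)$. Since $D_2=\gamma B$, the upper bound follows. For the lower bounds, let $A$ be the normal cone operator of $\RR^{d-1}\times\{0\}$ and let $B=B_0/(2\beta)$. The operators $T_1$ and $T_2$ are then those of \eqref{e:ops}, and $\xi_n\equiv0$. Thus $\|Bx_n-B0\|\geq|\bar f(z_n)|/(2\beta)$, and we conclude from \eqref{e:sample} as before.
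\end{proof}

\begin{remark}
The lower bounds do not carry over to the standard proximal-gradient method. If $A=\partial f$ and $B=\nabla g$ for convex functions $f$ and $g$, $\gamma\leq\beta$, and $\lambda=1$, then $\beta\|Bx_n-Bx\|^2/2\leq(f+g)(x_n)-(f+g)(x)$, and the right-hand side is $O(1/n)$ \cite{BT}.
\end{remark}

\begin{remark}
Theorem~\ref{t:upper} is proved only for constant operators and parameters and for exact evaluations, whereas \cite[Theorem~3.5]{CY} allows for variable ones and for errors. The lower bounds apply a fortiori to that wider setting. We have not determined the exact exponent for a given $d$, nor whether $8$ is the smallest dimension in which the rate $O(n^{-1/2})$ fails.
\end{remark}

\end{document}
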